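# An Approximation Scheme for Phase Unwrapping and Group-Labeled Edge Deletion on Minor-Free Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Phase unwrapping in the $L^0$ norm asks for a minimum-weight set of edges whose deletion balances every cycle of an integer-labeled graph. Bar-Yehuda and Yavneh approximated this problem within a factor of two on planar graphs and left nonplanar graphs open. We give a deterministic polynomial-time approximation scheme on every class of graphs that excludes a fixed minor. The labels may come from any group, finite or infinite, abelian or not, that is accessible through multiplication, inversion and equality tests. The scheme also permits the deletion of weighted vertices of bounded degree. Its main step replaces the group by a list of constantly many labels at each vertex, at an arbitrarily small loss in the objective.

## 1 Introduction

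An interferometer measures a phase only up to a whole number of periods. To recover the underlying surface, one must choose an integer at every sample point. The data suggest a value for the difference between the integers at each pair of neighboring points, but noise and true discontinuities make these suggestions inconsistent. The $L^0$ criterion asks for the choice that rejects the least total weight of suggestions. The resulting problem is NP-hard even on planar grids [6].

Bar-Yehuda and Yavneh [3] formulated it as Minimal Balancing Edge Deletion (Min BED). For planar graphs they passed to a constrained forest problem in the dual (cf. [9]) and obtained a 2-approximation. They knew of no constant factor for general graphs. Planarity is easily lost, however. A periodic image lies on a torus, and a reference elevation model adds a vertex that may be adjacent to every pixel.

The problem also makes sense with any group in place of the integers. It is then known as Group Feedback Edge Set, and it has been studied mainly in parameterized complexity [7, 10]. Its special cases include Minimum UnCut, Multiway Cut and Subset Feedback Edge Set.

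For explicitly given finite alphabets, Gupta and Talwar [11] obtained a ratio of $O(\log n)$ on general graphs. Alev and Lau [1] obtained $O(r)$ for finite cyclic groups on graphs with no $K_r$ minor. Approximation schemes are known for particular planar problems of this kind, notably Multiway Cut [4] and, in the dual, Steiner Forest [5]. Recently, Le [15] embedded minor-free metrics, with expected distortion $1+\varepsilon$, into graphs of treewidth $O(\varepsilon^{-1}\log n)$. This yields approximation schemes for problems whose dynamic programs store a constant number of bits per vertex. The natural dynamic program for Min BED stores a group element per vertex, so it takes quasi-polynomial time even for the integers.

We prove that Min BED over any group has a deterministic $(1+\varepsilon)$-approximation on $K_r$-minor-free graphs, with running time $n^{\mathrm{poly}(r,1/\varepsilon)}$. The same holds when weighted vertices of bounded degree, such as pixels, may be deleted as well.

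The proof has two parts. The first, and the main new step, reduces the group to short lists of labels. Starting from any feasible solution, we repair a constant fraction of its avoidable deletions in each round, while the lists grow by only a constant factor. The repairs are organized in stars, as in the clustering method of [8]. The new labels are read from a linear program similar to those of [11, 12].

The second part solves the problem with short lists, and it follows the plan of Le [15]. Balls of equal measure, normalized thresholds, and recursive separation through $O(\varepsilon^{-1}\log n)$ centers all come from that paper. We need a version with weights on vertices. We prove it by the method of Alon, Seymour and Thomas [2], without the graph minor structure theorem. Both parts use a minimax argument in the manner of Räcke [18].

## 2 Problem Formulation

Let $\Gamma$ be a group, written multiplicatively. Each multiplication, inversion or equality test counts as one step. Let $G=(V,E)$ be a graph whose edges carry elements $d(u,v)=d(v,u)^{-1}\in\Gamma$. A cycle is *balanced* if the product of the elements along it is $1$. A graph is balanced if all its cycles are.

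**Min BED Problem:** Given $G$, $d$ and positive edge weights, possibly infinite, find a minimum-weight set $F\subseteq E$ such that $G-F$ is balanced.

The following are special cases.

- Phase unwrapping has $\Gamma=\mathbb Z$ and $d\in\{-1,0,1\}$ [3].
- Minimum UnCut has $\Gamma=\mathbb Z_2$, with the nontrivial element on every edge.
- Subset Feedback Edge Set, with special edges $S$, has $\Gamma=\mathbb Z_2^S$. The special edges carry distinct generators, and the others carry zero.
- Multiway Cut has $\Gamma=\mathbb Z$ and zero on every original edge. A new vertex is joined to the $i$th terminal by an edge of infinite weight that carries $i$. This turns a $K_r$-minor-free graph into a $K_{r+1}$-minor-free one.

Throughout, $G$ has no $K_r$ minor, where $r\ge4$, and $n=|V|+|E|$. Subdividing edges preserves this exclusion. By [13, 19], there is a positive integer $\kappa=O(r\sqrt{\log r})$ such that every simple $K_r$-minor-free graph on $N$ vertices has at most $\kappa N$ edges. Running times omit a factor polynomial in the encoding length of the weights.

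### 2.1 From edge deletion to a labeling problem

It is convenient to delete vertices instead of edges.

**Min BVD Problem:** Given a simple graph $G$, elements $d$, and positive vertex weights $w$, possibly infinite, find a minimum-weight set $X\subseteq V$ such that $G-X$ is balanced.

Call $X$ *feasible* if $G-X$ is balanced, and write OPT for the optimum, which we assume is finite. An instance has *degree bound* $b$, where $b\ge2$, if every vertex of finite weight has degree at most $b$. Vertices of infinite weight are unrestricted.

Min BED reduces to Min BVD with degree bound 2. Loops are handled separately: delete the unbalanced ones and ignore the rest. Subdivide every other edge $e=uv$ by a vertex of weight $w(e)$, and set $d(u,e)=d(u,v)$ and $d(e,v)=1$. Give the original vertices infinite weight.

A *labeling* is a map $\sigma:V\to\Gamma\cup\{\bot\}$. It *deletes* the vertices labeled $\bot$, and its *cost* is their total weight. It is *valid* if
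$$\sigma(u)\,d(u,v)=\sigma(v)$$
on every edge with neither end deleted. Given lists $L(v)\subseteq\Gamma$, an *$L$-labeling* is a valid labeling with $\sigma(v)\in L(v)\cup\{\bot\}$ for all $v$.

**Proposition 1** *A set is feasible if and only if it is the set deleted by some valid labeling. On a connected balanced graph, a label at any one vertex extends uniquely to a valid labeling without deletions. Any two such labelings differ by left multiplication by one group element.*

**Proof.** Under a valid labeling, the product around an undeleted cycle telescopes to $1$. Conversely, in a connected balanced graph, propagate the given label along a spanning tree. Each remaining edge is satisfied because its fundamental cycle is balanced. Propagation is forced, and it commutes with left multiplication. □

### 2.2 From relative error to additive error

A *normalized instance* comes with a positive integer $W$ and a feasible set $Y$ with $w(Y)\le W$. Its weights are integers in $[1,3W]$. For such an instance, degree bound $b$ means that all vertices of weight at most $2W$ have degree at most $b$.

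**Proposition 2** *Let $0<\varepsilon\le1$ and $\eta=\varepsilon/12$. Suppose that, on normalized instances with $W=O(n/\eta)$, we can find a feasible set of weight at most $\mathrm{OPT}+\eta W$. Then polynomially many calls give a $(1+\varepsilon)$-approximation for Min BVD. The calls preserve the graph, the group and any degree bound.*

**Proof.** We may assume that $G$ is unbalanced. Given a feasible $Y$ of finite weight, set $u=\eta w(Y)/n$ and $W=\lceil n/\eta\rceil+n$. Define $w'(v)=\lceil w(v)/u\rceil$ if $w(v)\le w(Y)$, and $w'(v)=3W$ otherwise. Every set of $w$-weight at most $w(Y)$ has $w'$-weight at most $W$, so this instance is normalized.

The returned set has $w'$-weight at most $2W$, and hence contains no vertex of weight $3W$. Its $w$-weight is therefore at most
$$\mathrm{OPT}+un+\eta uW\le\mathrm{OPT}+\tfrac{\varepsilon}{4}w(Y).$$
Start with $Y_0$ equal to the set of all vertices of finite weight, and iterate. After $i$ calls the weight is at most $(1+\varepsilon/3)\mathrm{OPT}+4^{-i}w(Y_0)$. Since OPT is at least the smallest vertex weight, polynomially many calls suffice. □

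## 3 A $(1+\varepsilon)$-approximation algorithm

We prove the following two statements, for $0<\varepsilon\le1$.

**Theorem 1** *For every group, Min BED on $K_r$-minor-free graphs has a deterministic $(1+\varepsilon)$-approximation algorithm that takes $n^{\mathrm{poly}(r,1/\varepsilon)}$ steps. The same holds for Min BVD with any fixed degree bound $b$, with the polynomial depending on $b$.*

**Theorem 2** *For a given finite group of order $q\ge2$, Min BVD on $K_r$-minor-free graphs, with no degree bound, has a deterministic $(1+\varepsilon)$-approximation algorithm that takes $(n/\varepsilon)^{\mathrm{poly}(r)\,\varepsilon^{-1}\log q}$ steps.*

From now on the instance is normalized. Twice we shall need a structure that suits an unknown solution. The next proposition lets us assume that the solution is known, provided that we can also handle fractional solutions and the loss is linear. Its proof is projected gradient ascent [20].

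**Proposition 3** *Let $\mathcal P\subseteq[0,1]^N$ be a nonempty polytope given by rational inequalities, and let $K\ge\beta>0$. Suppose that for every rational $x\in\mathcal P$ we can compute, in polynomial time, an object and an associated integer vector $f\in[0,K]^N$ with $f\cdot x\le\beta/2$. Then, in time polynomial in the input and in $K/\beta$, we can compute a family of objects such that every $x^*\in\mathcal P$ satisfies $f\cdot x^*\le\beta$ for some member.*

**Proof.** Start at any $x_0\in\mathcal P$ and put $\gamma=\beta/(2NK^2)$. At step $t$, output the object for $x_t$, with vector $f_t$. Let $x_{t+1}$ be the Euclidean projection of $x_t+\gamma f_t$ onto $\mathcal P$. Projection is a convex quadratic program and takes polynomial time [14]. If $f_t\cdot x^*>\beta$, then
$$\|x_{t+1}-x^*\|^2\le\|x_t-x^*\|^2-\gamma\beta+\gamma^2NK^2=\|x_t-x^*\|^2-\frac{\beta^2}{4NK^2}.$$
To control bit lengths, round each point before projecting, finely enough to retain half of this decrease. The initial squared distance is at most $N$. Thus no $x^*$ can violate the desired inequality in more than $8N^2K^2/\beta^2$ consecutive steps. □

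### 3.1 Short lists of labels

In this subsection the instance has degree bound $b$. A *witness* for lists $L$ is a pair $(O,D)$ such that

1. $O$ is feasible and $D\subseteq Y\setminus O$;
2. some $L$-labeling deletes exactly $O\cup D$.

Thus $D$ consists of deletions that are unnecessary, but that the lists may not yet allow us to avoid. Witnesses appear only in the analysis.

Suppose that the lists have size at most $q$, where $q\ge1$. For $y\in Y$, define
$$L^\circ(y)=\{1\}\cup\{g\,d(u,y): u\in N(y),\ g\in L(u)\},$$
which has at most $bq+1$ elements. Put $L^\circ(v)=\emptyset$ for $v\notin Y$. Define also
$$\mathcal H=\{1\}\cup\{g\,d(y,u)\,h^{-1}: y\in Y,\ u\in N(y),\ g\in L^\circ(y),\ h\in L(u)\},$$
$$U(v)=L^\circ(v)\cup\mathcal H\cdot L(v).$$
The lists $U$ can be computed in time polynomial in $n$ and $q$. Finally, let
$$\alpha=\frac1{(b+1)(\kappa b^2+1)^b}.$$

We first show that the long lists $U$ allow a fixed fraction of $D$ to be restored, and that each restored vertex needs only its short list $L^\circ$.

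**Proposition 4** *For every witness $(O,D)$ there are a set $D_1\subseteq D$ with $w(D_1)\ge\alpha w(D)$ and a $U$-labeling $\tau$ that deletes exactly $O\cup(D\setminus D_1)$, such that $\tau(y)\in L^\circ(y)$ for every $y\in D_1$.*

**Proof.** Let $\sigma$ be an $L$-labeling that deletes exactly $O\cup D$. Call the components of $G-(O\cup D)$ *clusters*. By greedy coloring, $D$ contains an independent set $D_0$ of weight at least $w(D)/(b+1)$. Let $J$ be the graph on the clusters in which two are adjacent when they have a common neighbor in $D_0$.

Let each $y\in D_0$ that is adjacent to at least two clusters pick a random pair of them. The picked pairs form a minor of $G$, and each edge of $J$ is picked with probability at least $2/b^2$. It follows that every subgraph of $J$ has average degree at most $\kappa b^2$. We can therefore order the clusters so that each has at most $\kappa b^2$ earlier neighbors in $J$.

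Now let each cluster independently choose a *leader*, uniformly among itself and its earlier neighbors. Put $y\in D_0$ in $D_1$ if all clusters adjacent to $y$ choose the earliest cluster adjacent to $y$. This happens with probability at least $(\kappa b^2+1)^{-b}$. Fix an outcome with $w(D_1)\ge\alpha w(D)$.

We define $\tau$ on each component of $G-(O\cup(D\setminus D_1))$. If the component is a single cluster, use $\sigma$. If it is a single vertex of $D_1$, use the label $1$.

In any other component, the clusters are linked through vertices of $D_1$. They consequently have a common leader $K$, and $K$ is adjacent to every vertex of $D_1$ in the component. The component avoids $O$, so it is balanced. By Proposition 1, the restriction of $\sigma$ to $K$ extends to a valid labeling $\tau$ of the component.

Each $y\in D_1$ in this component has a neighbor $u\in K$, so $\tau(y)=\sigma(u)d(u,y)\in L^\circ(y)$. Each other cluster contains a neighbor $u'$ of such a $y$. On that cluster, $\tau$ equals $\sigma$ multiplied on the left by
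$$\tau(y)\,d(y,u')\,\sigma(u')^{-1}\in\mathcal H.$$
Hence $\tau$ is a $U$-labeling. □

The next step keeps only a few labels from each $U(v)$. Where $\tau$ uses a discarded label, we return to $\sigma$ and pay for the boundary between the two labelings.

**Proposition 5** *Given lists $L$ of size at most $q$ and $0<\delta\le1$, we can compute, in time polynomial in the input, $q$ and $1/\delta$, a family of list assignments with the following properties. All their lists have size at most $2^{O(b/\delta)}q$. For every witness $(O,D)$ for $L$ with $w(O)\le2W$, some member has a witness $(O',D')$ with*
$$w(O')\le w(O)+\delta W,\qquad w(D')\le(1-\alpha)w(D).$$

**Proof.** Introduce variables $p(v,g)\in[0,1]$ for $g\in U(v)$, and variables $z(v,g)\in[0,1]$ for $g\in\bigcup_{u\in N(v)}U(u)d(u,v)$. Variables with other indices are taken to be zero. Let $\mathcal P$ be defined by
$$\begin{aligned}
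\sum_g p(v,g)&\le1 &&(v\in V),\\
p(u,g)&\le p(v,g\,d(u,v))+z(v,g\,d(u,v)) &&(v\in N(u),\ g\in U(u)),\\
\sum_{v,g}w(v)z(v,g)&\le3bW.
\end{aligned}\tag{1}$$

The labeling $\tau$ of Proposition 4 gives a point $(p^*,z^*)$ of $\mathcal P$. Let $p^*$ be its indicator. Set $z^*(v,g)=1$ if $\tau(v)=\bot$ and some undeleted neighbor $u$ has $\tau(u)d(u,v)=g$, and set $z^*(v,g)=0$ otherwise. The deleted vertices have total weight at most $3W$ and degrees at most $b$, so (1) holds.

*Lists for a fractional point.* Given $(p,z)\in\mathcal P$ and a threshold $\theta>0$, let
$$M(v)=\{g:p(v,g)\ge\theta\}.$$
Call a pair $(v,g)$ with $g\notin M(v)$ *exposed* if at least one of the following holds:

(a) $g\in M(u)d(u,v)$ for some neighbor $u$ of $v$;

(b) $g\in L^\circ(v)$.

Let the linear form $f$ have coefficient $w(v)$ on $p(v,g)$ for each exposed pair, and zero on all other variables. Put
$$\theta_1=\frac{\delta}{4(bq+1)},\qquad \theta_0=3^{-\lceil12b/\delta\rceil}\theta_1,\qquad \Lambda=\ln\frac{\theta_1}{\theta_0}\ge\frac{12b}{\delta}.$$
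Choose $\theta\in[\theta_0,\theta_1]$ with density $1/(\Lambda\theta)$.

If $(v,g)$ is exposed by (a), then (1) gives $p(v,g)<\theta\le p(v,g)+z(v,g)$. Its expected contribution to $f(p,z)$ on this account is at most
$$w(v)\int_{p(v,g)}^{p(v,g)+z(v,g)}\frac{p(v,g)}{\Lambda\theta}\,d\theta\le\frac{w(v)z(v,g)}{\Lambda}.$$
These contributions sum to at most $3bW/\Lambda\le\delta W/4$. The pairs exposed by (b) contribute at most $(bq+1)\theta_1w(Y)\le\delta W/4$.

Some threshold therefore gives $f(p,z)\le\delta W/2$. We find one by trying $\theta_1$ and all values of $p$ in $[\theta_0,\theta_1]$. The associated object is the assignment $L'(v)=L(v)\cup M(v)$. Its lists have size at most $q+1/\theta_0=2^{O(b/\delta)}q$.

*The new witness.* Apply Proposition 3 with $\beta=\delta W$ and $K=3W$. Some member of the resulting family has $f(p^*,z^*)\le\delta W$. For this member, let
$$C=\{v:\tau(v)\in M(v)\},\qquad Q=\{v:\tau(v)\ne\bot\text{ and }(v,\tau(v))\text{ is exposed}\}.$$
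Then $w(Q)=f(p^*,z^*)\le\delta W$. Put $O'=O\cup Q$ and $D'=D\setminus D_1$. The set $O'$ is feasible and is disjoint from $D'$.

Delete $O'\cup D'$, use $\tau$ on $C$, and use the old labeling $\sigma$ on the remaining vertices. By (b), $D_1\subseteq C\cup Q$, so $\sigma$ deletes none of these remaining vertices. By (a) and the validity of $\tau$, every neighbor of $C$ outside $C$ lies in $O'\cup D'$. The result is an $L'$-labeling that deletes exactly $O'\cup D'$. □

### 3.2 Cheap separators

No degree bound is needed in this subsection or the next. We seek separators that may contain many vertices, but whose labels can be inferred along short paths from a few vertices.

Fix a $K_r$-minor-free graph $H$, an integer $k\ge1$, and a set $Z\subseteq V(H)$ with $|Z|\le k^2$. Fix also vertex lengths $x>0$, vertex weights $\omega\ge0$ with $\mu=\omega\cdot x>0$, and a probability measure $\nu$ on $V(H)$. The length $x(P)$ of a path counts all its vertices.

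A set $X$ is *$t$-cheap* if there are a set $Z'\supseteq X\cap Z$ of at most $t$ vertices and, for each $v\in X\setminus Z'$, a path $P_v$ in $H$ from $v$ to $Z'$, such that
$$\sum_{v\in X\setminus Z'}\omega(v)\,x(P_v)\le\frac{t\mu}{k^2}.\tag{2}$$
Any $t$ vertices form a $t$-cheap set. Subsets of $t$-cheap sets are $t$-cheap, and the parameters add under unions. Whenever we construct a cheap set, we also construct $Z'$ and the paths.

Define the *mass* of a vertex by
$$m(v)=\min\Big\{1,\ \mathbf 1_Z(v)+\frac{k^2\omega(v)x(v)}{\mu}+k^2\nu(v)\Big\}.$$
The total mass is at most $3k^2$. Call $v$ *heavy* if $m(v)=1$. Put $c_1=84\kappa r$ and $c=rc_1$.

**Proposition 6** *Let $R\subseteq V(H)$ induce a connected graph, and let $A_1,\dots,A_j$ be nonempty subsets of $R$, where $j\le r$. In polynomial time we can find one of the following.*

1. *A nonempty connected set $T\subseteq R$ that meets every $A_i$, such that $m(T)\le c_1k$ and the set $\partial T$ of vertices of $T$ with a neighbor in $R\setminus T$ is $c_1k$-cheap.*
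2. *A $c_1k$-cheap set $X\subseteq R$ such that no component of $H[R]-X$ meets every $A_i$.*

**Proof.** If $j=0$ or $|R|=1$, a single vertex serves as $T$. Otherwise, call the edges of $H[R]$ *points*. A step between two points with a common end $v$ has length $x(v)$. Let dist be the resulting shortest-path metric on points. If $v$ is an end of $s$, then a path of length at most $x(v)+\mathrm{dist}(s,s')$ joins $v$ to an end of $s'$.

For a set $S$ of points, write $V(S)$ for the set of their ends. Say that $S$ *splits* $v$ if it contains some but not all of the points at $v$.

*Step 1: thresholds.* Let $\varphi$ and $\psi$ be 1-Lipschitz functions on points, and put
$$S_\theta=\{s:\varphi(s)\le\theta\psi(s)\}\qquad(0<\theta<1).$$
Let $U$ contain every vertex that is split by some $S_\theta$. Let $Q$ be a set of points such that each $v\in U$ is an end of a point $s_v$ with $\mathrm{dist}(s_v,Q)\le2|\psi(s_v)|$. We claim that for some $\theta$,
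$$\text{the set of vertices split by }S_\theta\text{ is }(9m(U)+2|Q|)\text{-cheap}.\tag{3}$$

Take $Z'$ to consist of $V(Q)$ and the heavy vertices of $U$. If $S_\theta$ splits $v$, then $|\varphi(s_v)-\theta\psi(s_v)|\le2x(v)$. For uniform $\theta$, this has probability at most $\min\{1,4x(v)/|\psi(s_v)|\}$. There is a path from $v$ to $Z'$ of length at most $x(v)+2|\psi(s_v)|$. The expected contribution of $v\in U\setminus Z'$ to (2) is therefore at most
$$9\omega(v)x(v)\le9m(v)\mu/k^2.$$
This proves (3). There are only polynomially many distinct sets $S_\theta$ to try.

*Step 2: balls.* Let $\rho(s)$ be the least radius for which the closed ball $B$ about $s$ has $m(V(B))\ge4\kappa$, and denote this ball by $B_s$. If $m(R)<4\kappa$, set $\rho=\infty$ and skip the rest of this step. Otherwise $\rho$ is finite and 1-Lipschitz.

We claim that any family of pairwise disjoint balls $B_s$ has size $N\le3k^2$. Subdivide $H[R]$. Represent each ball by the midpoints of its edges, together with the vertices all of whose edges in $H[R]$ lie in the ball. These sets are disjoint. Each is connected, because whenever a shortest route from $s$ to a point of $B_s$ steps through $v$, all points at $v$ lie in $B_s$.

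Call a vertex *shared* if it belongs to $V(B_s)$ for at least $2\kappa$ balls of the family. Shared vertices lie in none of the representing sets. Contracting those sets thus shows that the incidence graph between balls and shared vertices has no $K_r$ minor. If it has $N'$ shared vertices and $I$ edges, then
$$2\kappa N'\le I\le\kappa(N+N'),$$
so $I\le2\kappa N$. Since each mass is at most 1,
$$4\kappa N\le\sum_s m(V(B_s))\le2\kappa\cdot3k^2+2\kappa N,$$
which proves the claim.

Choose disjoint balls greedily, in order of increasing radius, and call their defining points *centers*. Every ball $B_s$ meets the ball of a center $s'$ with $\rho(s')\le\rho(s)$. In particular, $\mathrm{dist}(s,s')\le2\rho(s)$.

*Step 3: hops.* Join distinct points $s,s'$ by a *hop* if they have a common end or if $\mathrm{dist}(s,s')\le\max\{\rho(s),\rho(s')\}$. For each hop, we find a connected set $T$ containing the ends of both points, with $m(T)\le6\kappa$ and with $\partial T$ being $56\kappa$-cheap.

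If the points have a common end, take their three ends. Otherwise assume, by symmetry, that $\ell=\mathrm{dist}(s,s')\le\rho(s)$. Apply Step 1 with
$$\varphi=\mathrm{dist}(s,\cdot)-\ell,\qquad \psi=-\mathrm{dist}(\cdot,s'),\qquad Q=\{s'\}.$$
Every $S_\theta$ contains a shortest route from $s$ to $s'$. Apart from $s'$, all its points are at distance less than $\ell$ from $s$. We may therefore take $U$ to consist of the ends of $s'$ and of all points at distance less than $\ell$ from $s$, and then $m(U)\le4\kappa+2$.

For the threshold given by (3), let $T$ be the vertex set of the component containing $s$ in the graph formed by $S_\theta$. Then $T\subseteq U$, and every vertex of $\partial T$ is split. The stated bounds follow.

If some point is, for every $i$, within $k$ hops of a point with an end in $A_i$, take the union of its ends and the sets for these at most $rk$ hops. This gives the first outcome. The case $\rho=\infty$ is included here.

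*Step 4: layers.* Suppose that there is no such point. Fix $i$. Define the *level* of a point as its hop distance from the points with an end in $A_i$. For $0\le t<k$, let $E_t$ be the set of points of level at most $t$. Apply Step 1 with $\varphi=\mathrm{dist}(\cdot,E_t)$ and $\psi=\rho$. Every $S_\theta$ contains $E_t$ and contains only points of level at most $t+1$.

The levels of two points at the same vertex differ by at most one. Hence every split vertex belongs to the set $U_t$ of ends of points of level $t+1$. Each point is within two hops of the center found for it in Step 2. We may therefore use the set $Q_t$ of centers with levels between $t-1$ and $t+3$.

A vertex lies in at most two sets $U_t$, and a center lies in at most five sets $Q_t$. Thus some $t$ satisfies
$$9m(U_t)+2|Q_t|\le\frac{(18+10)\cdot3k^2}{k}=84k.$$
Let $S_i$ be the set of points given by (3) for this $t$, and let $X_i$ be the set of vertices that it splits.

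The set $X=\bigcup_iX_i$ is $c_1k$-cheap. If a component of $H[R]-X$ meets $A_i$, then all points with an end in that component lie in $S_i$. A component meeting every $A_i$ would therefore supply a point of level at most $k$ for every $i$, contrary to assumption. This gives the second outcome. □

A *separation* of $H$ is a pair $(A,B)$ with $A\cup B=V(H)$ and no edge between $A\setminus B$ and $B\setminus A$. The next proof is the argument of [2], with cheapness in place of cardinality.

**Proposition 7** *If $k\ge c$, we can find in polynomial time a separation $(A,B)$ such that $A\cap B$ is $ck$-cheap and $\nu(A\setminus B),\nu(B\setminus A)\le2/3$.*

**Proof.** Call a set *large* if its $\nu$-measure exceeds $1/2$. It suffices to find a $ck$-cheap set whose removal leaves no large component, since the components can then be divided into two groups of measure at most $2/3$. We may assume that $H$ has a large component.

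Maintain disjoint, connected, pairwise adjacent sets $C_1,\dots,C_j$ and a large component $R$ of $H-\bigcup_iC_i$, such that each set $N(R)\cap C_i$ is $c_1k$-cheap. Here $N(R)$ denotes the neighbors of $R$ outside $R$. Initially $j=0$.

In each iteration, first discard the sets $C_i$ that have no neighbor in $R$. The remaining sets and $R$ form a $K_{j+1}$ minor, so $j\le r-2$. Apply Proposition 6, with $A_i$ the set of vertices of $R$ adjacent to $C_i$.

*Case 1: we obtain $T$.* If $H[R]-T$ has a large component, make it the new $R$ and add $T$ as $C_{j+1}$. Its neighbors in $T$ lie in $\partial T$, so the invariant holds.

Otherwise, return the union of $N(R)$, $\partial T$ and the heavy vertices of $T$. This set is $ck$-cheap. Each remaining component lies outside $R$, inside $R\setminus T$, or among the non-heavy vertices of $T$. The first two kinds are not large. The third has measure at most $m(T)/k^2\le c_1/k\le1/2$.

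*Case 2: we obtain $X$.* If $H[R]-X$ has no large component, return $N(R)\cup X$. Otherwise its large component $R'$ misses some $A_i$. Replace $C_i$ by the component $C_i'$ of $H[C_i\cup(R\setminus R')]$ that contains it. Let the new $R$ be the component containing $R'$ after the updated sets are removed. It is smaller than before, because $A_i\subseteq C_i'$.

To check the invariant, suppose that $u\in C_i'$ has a neighbor $v$ in the new $R$. By the definition of $C_i'$, we have $v\in R'$. Since $R'$ misses $A_i$, the vertex $u$ is not in the old $C_i$. Hence $u$ belongs to the old $R$ and is a neighbor of $R'$ outside $R'$, so $u\in X$. The neighbors in the other sets can only decrease.

The set $R$ shrinks in every iteration that does not return, so the process terminates. □

### 3.3 Solving the problem with short lists

**Proposition 8** *Suppose that the lists $L$ have size at most $q$, and that some $L$-labeling $\sigma^*$ has cost at most $2W$. For $0<\delta\le1$, we can find an $L$-labeling of cost at most $\mathrm{cost}(\sigma^*)+\delta W$ in*
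$$(q+1)^{O(c^2\delta^{-1}\log(2nW))}\cdot\mathrm{poly}(n,W,1/\delta)$$
*steps.*

**Proof.** Let $\mathcal P=\{\bar x\in[0,1]^V:w\cdot\bar x\le2W\}$. Given $\bar x\in\mathcal P$, put $x(v)=\bar x(v)+1/w(V)$, so that $w\cdot x\le3W$. Set
$$h=2\lceil\log_{5/4}(3W\,w(V))\rceil+2,\qquad k=\lceil40ch/\delta\rceil.$$

*The decomposition.* We build a binary tree whose nodes are triples $(H,\omega,Z)$. Here $H$ is a subgraph of $G$ and $Z\subseteq V(H)$. The weights $\omega$ are nonnegative integers, and they are positive on $V(H)\setminus Z$. The root is $(G,w,\emptyset)$. A node with $Z=V(H)$ is a leaf, and there we put $Z^*=Z$.

At any other node, apply Proposition 7. At odd depths, take $\nu$ uniform on $Z$ if $Z\ne\emptyset$. In all other cases, take $\nu(v)=\omega(v)x(v)/\mu$. We obtain $(A,B)$, a set $Z'$ with $|Z'|\le ck$, and paths $P_v$ for $v\in X=(A\cap B)\setminus Z'$. Note that $X\cap Z=\emptyset$. Put $Z^*=Z\cup Z'$ and
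$$\lambda(u)=\sum_{v\in X:\ u\in P_v}\omega(v).$$
By (2), $\lambda\cdot x\le c\mu/k$.

The graph $H_A$ of the first child is the union of $H[A]$, the paths $P_v$, and the vertices $Z'$. Its other data are
$$Z_A=(Z\cap A)\cup Z',\qquad \omega_A=\omega\mathbf 1_{A\setminus(B\cup Z^*)}+\lambda.$$
These weights are positive on $V(H_A)\setminus Z_A$. The second child is defined symmetrically. Extending all weights by zero, we have
$$\omega\ \le\ \omega\mathbf 1_{Z^*}+\omega_A+\omega_B\ =\ \omega-\omega\mathbf 1_X+2\lambda\ \le\ \omega+2\lambda.\tag{4}$$

*Size and depth.* Passing to a child increases $|Z|$ by at most $ck$. If the parent has odd depth, the new size is at most $\frac23|Z|+ck$. By induction, $|Z|\le5ck$ at even depths and $|Z|\le6ck$ at odd depths. In particular, $|Z|\le k^2$, as required, and $|Z^*|\le7ck$.

Passing to a child multiplies $\mu$ by at most $2/3+c/k$ from an even depth, and by at most $1+c/k$ from an odd depth. Two levels therefore multiply it by at most $4/5$. Every non-leaf has $\mu\ge1/w(V)$. Hence the depth is at most $h$, and the tree has $\mathrm{poly}(n,W)$ nodes.

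*The dynamic program.* At each node, we compute a value $F(\zeta)$ for each assignment $\zeta$ of list labels or $\bot$ to $Z$. The *fee* of an assignment to $Z^*$ is the $\omega$-weight of the vertices that it deletes. At a leaf, $F(\zeta)$ is the fee if $\zeta$ is valid on $H$, and is infinite otherwise. At other nodes,
$$F(\zeta)=\min_{\xi}\big\{\mathrm{fee}(\xi)+F_A(\xi|_{Z_A})+F_B(\xi|_{Z_B})\big\},$$
where $\xi$ ranges over the extensions of $\zeta$ to $Z^*$. There are at most $(q+1)^{7ck}$ assignments to consider at each node.

We claim that if $F(\zeta)$ is finite, we can construct an $L$-labeling of $H$ that extends $\zeta$ and has $\omega$-cost at most $F(\zeta)$. This is clear at a leaf. Otherwise, take the minimizing $\xi$, and let $\sigma_A$ and $\sigma_B$ be the labelings supplied by induction.

Use $\sigma_A$ on $A\setminus B$, $\sigma_B$ on $B\setminus A$, and $\xi$ on $A\cap B\cap Z'$. Delete $v\in X$ if either child labeling deletes a vertex of $P_v$. If neither does, both are valid along $P_v$ and agree at its end in $Z'$. They then agree at $v$, and we give $v$ this common label.

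The result extends $\xi$. On each side of the separation, it differs from the corresponding child labeling only by further deletions, so it is valid. Deletions in $Z^*$ are paid for by the fee, and deletions in $X$ by the terms $\lambda$ in the children's weights. All other deletions are paid for by the first terms of $\omega_A$ and $\omega_B$. This proves the claim.

*The loss.* Let $\Omega$ be the sum of $\omega\mathbf 1_{Z^*}$ over all nodes. By (4), the integer vector $f=\Omega-w$ is nonnegative. Applying (4) one level at a time also gives
$$f\cdot\bar x\le f\cdot x\le\big((1+2c/k)^h-1\big)\,w\cdot x\le(e^{\delta/20}-1)\,3W\le\delta W/2.$$
In particular, each entry of $f$ is at most $W\,w(V)$.

Let $x^*\in\mathcal P$ be the indicator of the set deleted by $\sigma^*$. Using the restriction of $\sigma^*$ at every node shows that the value at the root is at most
$$\Omega\cdot x^*=\mathrm{cost}(\sigma^*)+f\cdot x^*.$$
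Proposition 3, with $\beta=\delta W$, supplies polynomially many decompositions, one of which has $f\cdot x^*\le\delta W$. Run the dynamic program on each and return the cheapest labeling. □

### 3.4 The complete algorithm

**Algorithm Unwrap**$(G,w,d,Y,W,\eta)$. Input: a normalized instance with degree bound $b$, and $0<\eta\le1$. Output: a feasible set.

1. Put $\ell=\lceil\alpha^{-1}\ln(3/\eta)\rceil$.
2. Find a valid labeling $\sigma_Y$ that deletes exactly $Y$. Form a family with one list assignment: $L(v)=\{\sigma_Y(v)\}$ for $v\notin Y$, and $L(v)=\emptyset$ for $v\in Y$.
3. Repeat $\ell$ times: replace each assignment in the family by all those produced from it by Proposition 5, with $\delta=\eta/(3\ell)$.
4. Run the algorithm of Proposition 8 on each assignment, with $\delta=\eta/3$.
5. Return the set deleted by the cheapest labeling found.

**Proof of Theorem 1.** By Section 2.1, it suffices to treat Min BVD. Let $O_0$ be an optimal solution of the normalized instance. Then $(O_0,Y\setminus O_0)$ is a witness for the initial lists. By Proposition 5 and induction, after $i\le\ell$ rounds some assignment has a witness $(O_i,D_i)$ with
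$$w(O_i)\le\mathrm{OPT}+\frac{i\eta W}{3\ell}\le2W,\qquad w(D_i)\le(1-\alpha)^iW.$$
One of the final assignments therefore admits a labeling of cost at most $\mathrm{OPT}+2\eta W/3\le2W$. By Proposition 8, the returned set has weight at most $\mathrm{OPT}+\eta W$.

For fixed $b$, we have $\ell=\mathrm{poly}(r)\log(3/\eta)$. All lists have size at most $q=2^{O(b\ell^2/\eta)}$. With $W=O(n/\eta)$, Step 3 takes $(nq/\eta)^{O(\ell)}$ steps, and each run in Step 4 takes $(n/\eta)^{O(c^2\eta^{-1}\log q)}$ steps. The total is $n^{\mathrm{poly}(r,1/\eta)}$. Proposition 2 completes the proof. □

**Proof of Theorem 2.** Apply Proposition 8 with $L(v)=\Gamma$ for every $v$ and with $\delta=\eta$. Then apply Proposition 2. □

### 3.5 Tightness of the assumptions

Some restriction on the graph is necessary. O'Donnell, Wu and Zhou [16] proved the following under the Unique Games Conjecture. For every $\gamma>0$, it is NP-hard to distinguish systems of equations $x_i-x_j=a_{ij}$ over $\mathbb Z$ that are $(1-\gamma)$-satisfiable from those that are at most $\gamma$-satisfiable, even when the constants are bounded in terms of $\gamma$. A proof of the conjecture has since been announced [17].

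Replacing each equation by a path brings its constant into $\{-1,0,1\}$ without changing the optimum. Hence, given the conjecture and $\mathrm P\ne\mathrm{NP}$, the integer Min BED problem of [3] has no constant-factor approximation on general graphs. By Theorem 1, it has an approximation scheme on every other minor-closed class.

The degree bound enters only in Section 3.1. It places no restriction on edge deletion. We do not know whether vertex deletion has a polynomial-time scheme when both the group and the degrees are unrestricted. Our results also do not cover three-dimensional grids, which contain arbitrarily large clique minors. Finally, the exponents in our running times are far too large for practical use.
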